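# On Packing the Covers of Greedy and Submodular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a $(0,1)$-matrix and $c$ an integer vector such that the greedy algorithm solves $\max\{c^Tx \mid Ax\le b,\ x\ge 0\}$ for every $b\ge 0$, and let $P$ be the dual polyhedron. We show that, for integers $k\ge1$, every integer point of $kP$ dominates a combination of integer points of $P$ whose coefficients are non-negative, sum to $k$, and have powers of 2 as denominators. This proves Seymour's dyadic conjecture for the minimal covers of every 1-greedy $(0,1)$-matrix, and in particular of every submodular matrix. The prime 2 cannot be avoided. Under an additional condition, satisfied by Frank's model and by totally balanced matrices, the covers can be packed integrally.

**Keywords:** Greedy matrices, submodularity, ideal clutters, dyadic packings

## 1 Introduction

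Many min-max theorems come from a pair of linear programs

$$\max\{c^Tx \mid Ax\le b,\ x\ge 0\}=\min\{b^Ty\mid y\in P\},\qquad P=\{y\ge 0\mid A^Ty\ge c\}, \tag{1}$$

where $A\in\{0,1\}^{m\times n}$ has no zero column. All matrices in this paper are of this kind. The *greedy algorithm* visits the columns $A_1,\dots,A_n$ in order and gives each variable the largest value that the remaining capacities allow. We call $(A,c)$ a *greedy pair* if the result is optimal for every $b\ge0$. The matrix $A$ is *1-greedy* if $(A,1)$ is a greedy pair, and *greedy* if $(A,c)$ is one for all $c_1\ge\dots\ge c_n\ge0$. Building on Hoffman [12], Faigle, Kern and Peis [8] characterize both properties. They also introduce *submodular matrices*, which form greedy pairs with all decreasing supermodular $c\ge0$.

A *cover* of $A$ is a set of rows that meets the support of every column. If $A$ is 1-greedy, the largest number of disjoint columns equals the smallest size of a cover. In the classical examples, this equality survives when columns and covers exchange roles. We ask how much of this second theorem is forced by greediness:

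*If the columns of a matrix can be packed greedily, how well can its covers be packed?*

For general $c$, the integer points of $P$ take the place of the covers. Given an integer vector $w\ge0$ with $A^Tw\ge kc$, we look for integer points $z^1,\dots,z^s\in P$ and coefficients with

$$\sum_l\lambda_lz^l\le w,\qquad \sum_l\lambda_l=k,\qquad\lambda\ge0. \tag{2}$$

Rational coefficients exist whenever $P$ is integral. Integer coefficients for all $w$ and $k$ amount to the integer decomposition property of Baum and Trotter [5]. So the question is which denominators are needed.

### 1.1 Contribution and related results

A rational number is *dyadic* if its denominator is a power of 2. Our main result (Theorem 2) says that (2) has a dyadic solution for every greedy pair with integer $c$. The reason is geometric. In any face of $P$, the integer directions of *any three facets* generate the integer directions of the face up to index 2 (Theorem 1).

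The prime 2 is needed even for matrices that are both greedy and submodular. For 1-greedy matrices, integer packings of covers can be smaller than dyadic ones by an arbitrarily large factor (Sections 3.1 and 3.2).

Seymour conjectured in 1975 that every ideal clutter has an optimal fractional packing that is dyadic, for all non-negative integer capacities [16, §79.3e]. The conjecture is known for packing value two [1]. It is also known for ideal clutters of odd cycles, $T$-cuts, dicuts, $T$-joins [3] and dijoins [11]; see [4] for a recent account. In a related direction, Vallée [19] constructs dyadic triangulations of delta-matroid polytopes.

The case $c=1$ of our theorem proves the conjecture for the minimal covers of all 1-greedy matrices. This class has doubly exponentially many members on $m$ elements, whereas the graph classes above have only $2^{O(m\log m)}$. General weights $c$ lie outside the scope of the conjecture. The passage from a lattice statement to a dyadic packing is the density argument of Abdi, Cornuéjols, Guenin and Tunçel [2]. The new ingredient is Theorem 1.

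In Section 4, we show that the covers of a 1-greedy matrix pack integrally if the matrix is *rooted*. Like submodularity, this condition refers only to the order of the columns. It holds in Frank's model [10] and for the matrices of Hoffman, Kolen and Sakarovitch [13].

### 1.2 Paths and arborescences

Let $D=(V,E)$ be a digraph in which every node can be reached from $s$. Index the rows by $E$. As columns, take the sets of arcs entering $U$, for $\emptyset\ne U\subseteq V\setminus\{s\}$, in order of increasing $|U|$. This matrix belongs to Frank's model and is 1-greedy. Its minimal covers are the spanning arborescences rooted at $s$, and Edmonds' theorem [7] says that they pack integrally. If we keep only the sets $U$ containing a fixed node $t$, the minimal covers are the $(s,t)$-paths, and the corresponding statement is Menger's theorem.

## 2 Greedy sets

We append the unit vectors $A_{n+i}=e_i$ with weights $c_{n+i}=0$ and put $N=\{1,\dots,n+m\}$. Then
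$$P=\{y\mid A_j^Ty\ge c_j\text{ for all }j\in N\}.$$
The greedy algorithm assigns the unused capacities to the new columns, so its solution satisfies $\sum_{j\in N}x_jA_j=b$. We write $F_j$ for the support of $A_j$ and $S+p$ for $S\cup\{p\}$.

**Definition 1 (Greedy set).** *A set $S\subseteq N$ is* greedy *if*
$$Z_j(S):=F_j\setminus\bigcup\{F_l\mid l\in S,\ l>j\}$$
*is non-empty for every $j\in N$, whether or not $j$ belongs to $S$.*

Subsets of greedy sets are greedy. Choosing one row from $Z_j(S)$ for each $j\in S$ gives a triangular submatrix with ones on the diagonal. Hence the columns of a greedy set are linearly independent, and a system $A_j^Td=\beta_j$ $(j\in S)$ with integers $\beta_j$ always has an integer solution. (The greedy sets form a pulling triangulation of the orthant, *cf.* [18]. We need only the following fact.)

**Proposition 1.** *A vector $x\in\mathbb R_+^N$ is the greedy solution for $b=\sum_jx_jA_j$ iff its support is greedy.*

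*Proof.* Suppose that the algorithm has reproduced $x_1,\dots,x_{j-1}$. The remaining capacity is $\sum_{l\ge j}x_lA_l$, so the next value chosen is
$$x_j+\min_{i\in F_j}\sum_{l>j}x_la_{il}.$$
This equals $x_j$ iff $Z_j(\operatorname{supp}x)\neq\emptyset$. ∎

Two different extensions of a greedy set can be told apart by an integer vector on which both take small values.

**Proposition 2.** *Let $p,q\notin S$ be distinct, and let $S+p$ and $S+q$ be greedy. Then some $d\in\mathbb Z^m$ satisfies $A_j^Td=0$ for all $j\in S$ and*
$$(A_p^Td,\ A_q^Td)\in\{(1,0),\ (0,1),\ (1,-1)\}. \tag{3}$$

*Proof.* Since $d$ may be negated, the claim is symmetric in $p$ and $q$. So assume $p<q$. Start with $d=e_i$ for some $i\in Z_p(S+q)$. This vector gives $(1,0)$ in (3) and is orthogonal to all columns of $S$ after $p$.

Now treat the indices $j\in S$ with $j<p$ in decreasing order. Each time, we preserve (3) and make $d$ orthogonal to $A_j$ and to all later columns of $S$. Put $Z=Z_j(S)$. Both $Z\setminus F_p=Z_j(S+p)$ and $Z\setminus F_q=Z_j(S+q)$ are non-empty.

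If some $z\in Z$ lies outside $F_p\cup F_q$, replace $d$ by $d-(A_j^Td)e_z$. This makes $A_j^Td$ zero. It does not affect the products with $A_p$, $A_q$ or the later columns of $S$.

Otherwise $Z\subseteq F_p\cup F_q$. Choose $u\in Z\setminus F_q$ and $v\in Z\setminus F_p$, so that $u\in F_p$ and $v\in F_q$. Discard $d$ and continue with $e_u-e_v$. This vector gives $(1,-1)$ in (3) and is orthogonal to $A_j$ and to the later columns of $S$. ∎

From now on, $(A,c)$ is a greedy pair. For a non-empty face $\Phi$ of $P$, let $\operatorname{lin}\Phi$ be the linear space parallel to $\Phi$. An index $j$ is *tight* on $\Phi$ if $A_j^Ty=c_j$ for all $y\in\Phi$. A *greedy basis* of $\Phi$ is a greedy set of $m-\dim\Phi$ indices that are tight on $\Phi$. Its columns form a basis of $(\operatorname{lin}\Phi)^\perp$.

**Proposition 3.** *Every non-empty face $\Phi$ has a greedy basis. If $S$ is a greedy basis of $\Phi$, then every facet of $\Phi$ has a greedy basis of the form $S+p$.*

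*Proof.* Let $C(\Phi)$ be the cone generated by the columns tight on $\Phi$. Its dimension is $r=m-\dim\Phi$. For $b\in C(\Phi)$, every point of $\Phi$ attains the minimum in (1). The greedy solution for $b$ is optimal, so by complementary slackness its support is tight on $\Phi$.

Thus $C(\Phi)$ is the union of the finitely many cones generated by greedy sets that are tight on $\Phi$. Those with fewer than $r$ generators have smaller dimension. The cones of the greedy bases therefore cover a dense subset of $C(\Phi)$. Being closed, they cover all of it.

Let $S$ be a greedy basis of $\Phi$ and $\Psi$ a facet of $\Phi$. The vector $b=\sum_{j\in S}A_j$ lies in $C(\Psi)$, hence in the cone of some greedy basis $S'$ of $\Psi$. By Proposition 1, both representations of $b$ coincide with the greedy solution. So $S\subseteq S'$, and $|S'|=|S|+1$. ∎

In particular, the vertices of $P$ are integral if $c$ is integral.

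## 3 Dyadic decompositions

Write $\Lambda(\Phi)=\mathbb Z^m\cap\operatorname{lin}\Phi$ for the lattice of integer directions of a face.

**Theorem 1.** *Let $(A,c)$ be a greedy pair, and let $\Psi_1,\Psi_2,\Psi_3$ be distinct facets of a face $\Phi$ of $P$. Then $\Lambda(\Psi_1)+\Lambda(\Psi_2)+\Lambda(\Psi_3)$ has index 1 or 2 in $\Lambda(\Phi)$.*

*Proof.* Take a greedy basis $S$ of $\Phi$ and greedy bases $S+p_a$ of $\Psi_a$ for $a=1,2,3$. The equation $A_{p_a}^Ty=c_{p_a}$ cuts $\Psi_a$ out of $\Phi$, so the $p_a$ are distinct. The map
$$f_a:\Lambda(\Phi)\to\mathbb Z,\qquad f_a(d)=A_{p_a}^Td,$$
has kernel $\Lambda(\Psi_a)$. It is onto because $S+p_a$ is greedy.

Let $G$ be the quotient of $\Lambda(\Phi)$ by the sum of the three kernels, with projection $\pi$. Since $\pi$ factors through each $f_a$, there are elements $g_a$, each generating $G$, such that
$$\pi(d)=f_a(d)\,g_a\qquad\text{for all }d\in\Lambda(\Phi).$$

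For $a\ne a'$, apply Proposition 2 to $p_a$ and $p_{a'}$. The resulting vector $d$ lies in $\Lambda(\Phi)$. If it gives $(1,0)$ or $(0,1)$ in (3), then $g_a=0$ or $g_{a'}=0$, and $G$ is trivial. Otherwise $g_a=-g_{a'}$. If this happens for all three pairs, then
$$g_1=-g_2=g_3=-g_1,$$
and so $|G|\le2$. ∎

**Theorem 2.** *Let $(A,c)$ be a greedy pair with $c\in\mathbb Z^n$. Let $k\ge1$ be an integer, and let $w\in\mathbb Z^m_+$ satisfy $A^Tw\ge kc$. Then (2) has a solution with integer points $z^l\in P$ and dyadic coefficients $\lambda_l$. If $A$ is given explicitly, such a solution can be found in polynomial time.*

*Proof.* Lower the components of $w$ one after the other as far as $w\in kP$ permits. As $A$ is binary, $w$ stays integral. Afterwards every row belongs to some $F_j$, $j\in N$, with $A_j^Tw=kc_j$. Hence the smallest face $\Phi$ of $P$ containing $w/k$ is bounded.

Choose a set $V$ of vertices of $\Phi$ that spans $\Phi$ affinely and has $w/k$ in the relative interior of its convex hull. Both properties persist when further points of $\Phi$ are added to $V$. Let $L$ consist of those vectors of $\Lambda(\Phi)$ that are dyadic linear combinations of differences of points in $V$. Then $L$ is a sublattice of finite index, and
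$$d\in\Lambda(\Phi),\ \ 2d\in L\quad\Longrightarrow\quad d\in L. \tag{4}$$

Suppose $L\ne\Lambda(\Phi)$. Consider a face $\Theta$ of $\Phi$ with $\Lambda(\Theta)\not\subseteq L$ and $\dim\Theta\ge2$. Being bounded, $\Theta$ has at least three facets. By Theorem 1 and (4), any three of them include a facet $\Psi$ with $\Lambda(\Psi)\not\subseteq L$.

Descending from $\Phi$ in this way, we reach an edge whose primitive integer direction $d$ is not in $L$. The ends of this edge are integral, so it contains integer points $z$ and $z+d$. Adding both to $V$ enlarges $L$ and at least halves its index. We repeat this until $L=\Lambda(\Phi)$.

Now $w-kz\in L$ for any $z\in V$. Hence the system
$$\sum_{z\in V}\lambda_zz=w,\qquad\sum_{z\in V}\lambda_z=k$$
has a dyadic solution $\lambda^0$, possibly with negative entries. By the choice of $V$, it also has a strictly positive rational solution $\lambda^*$. As in [2, Lemma 2.2], express $\lambda^*-\lambda^0$ in an integer basis of the kernel of the system, and round the coefficients to dyadic numbers. With sufficient precision, this gives a positive dyadic solution.

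It remains to bound the running time. To obtain the initial set $V$, take $\dim\Phi+1$ affinely independent vertices. Write $w/k$ as a proper convex combination of their barycenter and a point of $\Phi$, and decompose that point into at most $m+1$ vertices. The initial index of $L$ is bounded by the absolute value of a non-zero subdeterminant of the matrix of differences. So the number of rounds is polynomial, and each round descends through at most $m$ faces. Each step is a linear program or a normal form computation on data of polynomial size [15]. Finally, $\lambda^*$ can be chosen of polynomial size, so polynomially many binary digits suffice in the rounding. ∎

We recall from [8] where greedy pairs come from. A triple $j_0<j_1<j_2\le n$ is *critical* if the sets $F_{j_1}\cap F_{j_0}$ and $F_{j_2}\cap F_{j_0}$ are incomparable, and no column before $j_0$ has its support in $F_{j_0}\cup F_{j_1}\cup F_{j_2}$.

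- $A$ is greedy iff every critical triple admits $j_0<j\le j_2$ with $A_{j_0}+A_j\le\max\{A_{j_0},A_{j_1}+A_{j_2}\}$ [8, Theorem 3].
- A pair $j_1<j_2$ is submodular if $A_l+A_{l'}\le A_{j_1}+A_{j_2}$ for some (fixed) $l<j_1$ and $j_2<l'\le n$. The matrix is *submodular* if every critical triple ends in a submodular pair. In that case $(A,c)$ is a greedy pair for every decreasing $c\ge0$ that is *supermodular*, meaning $c_l+c_{l'}\ge c_{j_1}+c_{j_2}$ for all submodular pairs [8, Theorem 4].

**Corollary 1.** *The conclusion of Theorem 2 holds for greedy matrices with decreasing $c\in\mathbb Z^n_+$, and for submodular matrices with decreasing supermodular $c\in\mathbb Z^n_+$.*

**Corollary 2.** *If $A$ is 1-greedy, its minimal covers have an optimal fractional packing that is dyadic, for every capacity vector $w\in\mathbb Z^m_+$.*

*Proof.* No packing has value above $k=\min_{j\le n}A_j^Tw$. If $k\ge1$, apply Theorem 2 with $c=1$ and replace each $z^l$ by a minimal cover inside its support. ∎

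### 3.1 Example: matrices from codes

Let $r\ge3$, and let $\mathcal C\subseteq\{0,1\}^r$ be a set of words, any two of which differ in at least two places. The rows are the elements $(a,0)$ and $(a,1)$ for $a=1,\dots,r$. The columns are, in this order:

1. the pairs $Q_a=\{(a,0),(a,1)\}$ for $a=1,\dots,r$;
2. the transversals $R_v=\{(a,v_a)\mid a=1,\dots,r\}$ for $v\in\mathcal C$;
3. a second copy of each pair.

This matrix is greedy and submodular. Indeed, the union of any two columns after the first $r$ contains a pair. So a critical triple starts with some $Q_a$ from the first group and continues with transversals $R_v,R_{v'}$ that differ at $a$. They also differ at some $a'\ne a$, and criticality gives $a'>a$. The disjoint sets $Q_a$ and $Q_{a'}$ both lie in $R_v\cup R_{v'}$. Thus the first copy of $Q_{a'}$ verifies the condition for greediness. The first copy of $Q_a$ and the second copy of $Q_{a'}$ verify submodularity.

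A clutter is determined by its minimal covers. The subsets of the odd-weight words therefore give $2^{2^{r-1}}$ different clutters on $2r$ elements to which Corollary 2 applies.

Now take $r=3$, all four odd-weight words, and $w=1$. A packing of value 2 can use only covers that meet each pair exactly once. A transversal $R_u$ is a cover iff the complement of $u$ is not in $\mathcal C$, that is, iff $u$ has odd weight. These four covers form the well-known clutter $Q_6$ [17]. Their incidence vectors are linearly independent, so the only optimal packing gives each the coefficient $1/2$. Hence the prime 2 cannot be avoided in Theorem 2.

### 3.2 Example: large columns without two disjoint covers

The usual substitution of clutters amplifies this example and preserves 1-greediness.

**Proposition 4.** *For every $t\ge1$ there is a 1-greedy matrix $M_t$ that has at least $2^t$ ones in every column, but no two disjoint covers.*

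*Proof.* Let $M_1$ be the six-row matrix above. To obtain $M_{t+1}$, replace each row of $M_1$ by its own copy of $M_t$. A column of $M_{t+1}$ is formed by choosing a column $F$ of $M_1$ and one column from each copy $i\in F$, and taking the union of the latter. It has at least $2^{t+1}$ elements. Order these columns first by $F$ and then lexicographically.

Given $b$, let $\tau_i$ be the maximum packing value in copy $i$. Call a column *available* if all its rows have positive remaining capacity. Among the columns belonging to $F$, the first available one consists of the first available column of each copy $i\in F$. Raising it advances the greedy algorithm in all these copies by the same amount. Copy $i$ runs out of available columns exactly when its total reaches $\tau_i$. So the greedy value of $M_{t+1}$ equals the greedy value of $M_1$ with capacities $\tau$. This is optimal, since every packing in $M_{t+1}$ induces a packing of equal value in $M_1$ with capacities $\tau$.

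Having no two disjoint covers means that every 2-coloring of the rows has a monochromatic column. Given a coloring of $M_{t+1}$, choose such a column in each copy $i$ and give its color to row $i$ of $M_1$. A monochromatic column of $M_1$ then yields one of $M_{t+1}$. ∎

## 4 Rooted matrices

We return to $c=1$ and give a condition under which no denominators are needed. For $j<q\le n$, write $j\to q$ if no column before $j$ has its support in $F_j\cup F_q$. A *column in $X$* is a column $j\le n$ with $F_j\subseteq X$.

**Definition 2 (Root/rooted matrix).** *Let $Y\subseteq X$ be sets of rows. A row $i\in Y$ is a* root *of $(X,Y)$ if all columns $j\to q$ in $X$ satisfy*
$$i\in F_j\ \text{ and }\ F_j\cap F_q\cap Y\ne\emptyset\quad\Longrightarrow\quad i\in F_q.$$
*The matrix is* rooted *if $(X,Y)$ has a root whenever there is a column in $X$ and $Y$ meets every column in $X$.*

**Theorem 3.** *Let $A$ be 1-greedy and rooted. If $w\in\mathbb Z^m_+$ and an integer $k\ge1$ satisfy $A_j^Tw\ge k$ for all $j\le n$, then there are $k$ covers that together use each row $i$ at most $w_i$ times.*

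*Proof.* By induction on $k$, it suffices to find one cover whose removal leaves non-negative capacities and weight at least $k-1$ on every column. As in Lovász's proof of Edmonds' theorem [14], we grow the cover while avoiding tight constraints.

Let $B_t=\{i_1,\dots,i_t\}$ be the rows chosen so far, starting with $B_0=\emptyset$. For $j\in N$, put
$$s_t(j)=A_j^Tw-|F_j\cap B_t|-(k-1)c_j,$$
where $c_j=1$ for $j\le n$ and $c_j=0$ otherwise. We maintain $s_t\ge0$. Let $J_t=\{j\mid s_t(j)=0\}$ and $K_t=\bigcup_{j\in J_t}F_j$. These sets grow with $t$. Let $X_t$ be the complement of $B_t$, and put $Y_t=X_t\setminus K_t$.

We claim that $Y_t$ meets every column in $X_t$. Given the claim, if $B_t$ is not yet a cover, we choose a root of $(X_t,Y_t)$ as $i_{t+1}$. Since $i_{t+1}\notin K_t$, we have $s_{t+1}\ge0$. The process thus ends with the desired cover.

To prove the claim at time $t$, take a small $\varepsilon>0$ and define
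$$x'_j=\sum_{\ell\le t:\ j\in J_\ell}\varepsilon^\ell,\qquad b=\sum_{j\in N}x'_jA_j.$$
Let $x$ be the greedy solution for $b$. Both $x$ and $x'$ represent $b$, and $c^Tx\ge c^Tx'$. Hence
$$\sum_js_\ell(j)x_j\le\sum_js_\ell(j)x'_j\qquad(\ell=0,\dots,t).$$
The right-hand side is zero for $\ell=t$. For $\ell<t$ it is at most $\gamma\varepsilon^{\ell+1}$, with $\gamma$ independent of $\varepsilon$, because $s_\ell$ vanishes on $J_0,\dots,J_\ell$. Every column $j$ in $X_\ell$ has $s_\ell(j)\ge1$. Therefore
$$x_j\le\gamma\varepsilon^{\ell+1}\ \text{ for columns in }X_\ell,\qquad x_j=0\ \text{ for columns in }X_t. \tag{5}$$

Suppose that a column $q$ in $X_t$ misses $Y_t$. Then $F_q\subseteq K_t$, so $b$ is positive on $F_q$, while $x_q=0$. Consider the first step $j^*<q$ at which the greedy algorithm exhausts a row of $F_q$, and call this row $i$. Let $h$ be minimal with $i\in K_h$. Then $b_i\ge\varepsilon^h$.

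Take any $j\le j^*$ with $i\in F_j$ and $x_j>0$. Just before step $j$, all rows of $F_j\cup F_q$ had positive remaining capacity, whereas every earlier column contained an exhausted row. So $j\to q$. By (5), $F_j$ meets $B_t$. Hence there is $\ell<t$ with $F_j\subseteq X_\ell$ and $i_{\ell+1}\in F_j$. The root $i_{\ell+1}$ is not in $F_q$, so $F_j\cap F_q$ misses $Y_\ell$. Thus $i\in K_\ell$ and $\ell\ge h$, and (5) gives $x_j\le\gamma\varepsilon^{h+1}$.

These values $x_j$ sum to $b_i$. We obtain $\varepsilon^h\le n\gamma\varepsilon^{h+1}$, which is false for small $\varepsilon$. ∎

### 4.1 Example: Frank's model

In this model [10], the columns are listed along a linear extension of a partial order $\preceq$. The matrix is submodular, hence 1-greedy [8, Section 3.2]. The axioms imply:

(F1) If $j\preceq l\preceq q$, then $F_j\cap F_q\subseteq F_l$.

(F2) If incomparable columns $j,q$ share a row or have a common lower bound, then there are columns $j\wedge q\prec j,q\prec j\vee q$ with supports in $F_j\cup F_q$.

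Given $(X,Y)$, choose a $\preceq$-maximal column $u$ in $X$ and a row $i\in F_u\cap Y$. We show that $i$ is a root. Let $j\to q$ be columns in $X$ with $i\in F_j$ and $F_j\cap F_q\ne\emptyset$. By (F2) they are comparable, so $j\prec q$. By (F2) and maximality, any column in $X$ that shares a row or a lower bound with $u$ lies below $u$. This applies first to $j$ and then to $q$. So $j\prec q\preceq u$, and (F1) gives $i\in F_q$.

Theorem 3 thus holds throughout Frank's model. This includes the two theorems of Section 1.2. For the cuts of an intersecting family in a digraph, the packing theorem is due to Frank [9].

### 4.2 Example: totally balanced matrices

The columns of a totally balanced matrix can be ordered so that, for each $j$, the sets $F_l\cap F_j$ with $j<l\le n$ form a chain [13]. There are then no critical triples, so the matrix is 1-greedy.

Given $(X,Y)$, read each row of $Y$ along the columns in $X$ from last to first, and let $i$ be lexicographically largest. Suppose that $j<q$ are columns in $X$ with $i\in F_j\setminus F_q$ and $i'\in F_j\cap F_q\cap Y$. By the choice of $i$, some column $l>q$ contains $i$ but not $i'$. Then $F_q\cap F_j$ and $F_l\cap F_j$ are incomparable, a contradiction. So $i$ is a root, and Theorem 3 also contains the totally balanced case of Berge's theorem on disjoint covers [6].

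For general greedy pairs with integer weights, we have shown that 2 is the only prime needed in the denominators. We have not bounded its exponent by a constant, and we know of no example that requires the denominator 4. Does (2) always have a half-integral solution? It also remains open whether Theorem 1 has an analogue for the ternary matrices of [8].

## References

1. A. Abdi, G. Cornuéjols, B. Guenin, L. Tunçel: Clean clutters and dyadic fractional packings. SIAM J. Discrete Math. 36 (2022).
2. A. Abdi, G. Cornuéjols, B. Guenin, L. Tunçel: Total dual dyadicness and dyadic generating sets. arXiv:2111.05749.
3. A. Abdi, G. Cornuéjols, Z. Palion: On dyadic fractional packings of $T$-joins. SIAM J. Discrete Math. 36 (2022).
4. M. Alghasi, B. Guenin, L. Tunçel: The local dyadic conjecture. arXiv:2610.29197 (2026).
5. S. Baum, L.E. Trotter: Integer rounding for polymatroid and branching optimization problems. SIAM J. Alg. Discr. Methods 2, 416–425 (1981).
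6. C. Berge: Balanced matrices. Math. Programming 2, 19–31 (1972).
7. J. Edmonds: Edge-disjoint branchings. In: Combinatorial Algorithms, R. Rustin, ed., 91–96 (1973).
8. U. Faigle, W. Kern, B. Peis: On greedy and submodular matrices. TAPAS 2011, LNCS 6595 (2011).
9. A. Frank: Kernel systems of directed graphs. Acta Sci. Math. (Szeged) 41, 63–76 (1979).
10. A. Frank: Increasing the rooted connectivity of a digraph by one. Math. Programming 84, 565–576 (1999).
11. B. Guenin, S. Hwang: Dyadic packing of dijoins. SIAM J. Discrete Math. 39 (2025).
12. A.J. Hoffman: On greedy algorithms that succeed. In: Surveys in Combinatorics, Cambridge Univ. Press, 97–112 (1985).
13. A.J. Hoffman, A.W.J. Kolen, M. Sakarovitch: Totally balanced and greedy matrices. SIAM J. Alg. Discr. Methods 6, 721–730 (1985).
14. L. Lovász: On two minimax theorems in graph. J. Combin. Theory B 21, 96–103 (1976).
15. A. Schrijver: Theory of Linear and Integer Programming. Wiley (1986).
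16. A. Schrijver: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003).
17. P.D. Seymour: The matroids with the max-flow min-cut property. J. Combin. Theory B 23, 189–222 (1977).
18. B. Sturmfels: Gröbner Bases and Convex Polytopes. Amer. Math. Soc. (1996).
19. M. Vallée: Regular dyadic triangulations of delta-matroid polytopes. arXiv:2609.18331 (2026).
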